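# The Frequentist Rate of the Bayes Optimal Algorithm in Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget best arm identification with $K\ge3$ normal arms of unit variance and means $\mu_1>\mu_2\ge\dots\ge\mu_K$. Komiyama (2022) showed that the Bayes optimal algorithm has polynomial simple regret on a three-armed instance with a tie, and left its behavior on other instances open. We show that its exponential rate is governed by
$$\Gamma^*(\mu)=\min_{1\le k<K}\frac{(\mu_k-\mu_{k+1})^2}{2^{K-k+2}}.$$
The rate never exceeds $\Gamma^*$ and is always at least a $K$-dependent constant times $\Gamma^*$. It equals $(1-o(1))\Gamma^*$ as $\Gamma^*\to0$, uniformly over instances. Consequently, on every instance, the exact solution of the Bayesian dynamic program is less efficient than uniform sampling by a factor exponential in $K$.

## Quote

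Aristotle records one of Zeno's arguments against motion in these words (*Physics* VI.9, translated by Hardie and Gaye).

> That which is in locomotion must arrive at the half-way stage before it arrives at the goal.

The algorithm studied here has a similar difficulty. On its way to the best arm, it can be made to spend half of its remaining budget at each arm that it passes.

## 1 Introduction

In fixed-budget best arm identification (BAI), a forecaster divides $T$ noisy samples among $K$ arms and then names the arm that it believes has the largest mean. Once a prior is fixed, the best procedure is given by a dynamic program. This program cannot be solved at realistic sizes, but it is the ideal that knowledge gradient, expected improvement and their multi-step refinements approximate. How well does the ideal itself perform on a fixed instance?

Komiyama (2022) showed that on the instance $(0,0,\Delta)$ its simple regret is at least polynomial in $1/T$. That argument depends on the tie, and he conjectured that the regret is exponentially small on almost all instances. Even a proof of the conjecture would not tell us whether the algorithm is good, since uniform sampling also has exponentially small regret. For that, one needs the exponent.

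This paper gives a closed formula for the exponent, sharp in its leading constant. The formula involves every gap between adjacent means, including gaps among the worst arms, and it loses a factor of two per arm. The tie in Komiyama's example is thus one case of an inefficiency that is present on all instances.

Section 2 defines the algorithm and Section 3 states the result. Section 4 derives it from four lemmas, whose ideas are explained in Section 5. Section 6 covers related work and Section 7 discusses limitations. The appendices prove the lemmas.

### 1.1 Problem setup

A draw of arm $i\in\{1,\dots,K\}$ returns an independent $\mathcal N(\mu_i,1)$ reward. We write $\hat\mu_{i,n}$ for the average of the first $n$ rewards of arm $i$. The forecaster draws each arm once, makes $T-K$ further adaptive draws, and recommends an arm $J$.

For the analysis we label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and we put $b_k=\mu_k-\mu_{k+1}$. The simple regret is $\mathrm{Reg}_\mu(T)=\mu_1-\mathbb E_\mu[\mu_J]$.

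### 1.2 Convergence rates

The lower and upper frequentist rates of an algorithm are
$$\underline\Gamma(\mu)=\liminf_{T\to\infty}\frac{-\log\mathrm{Reg}_\mu(T)}T,\qquad \overline\Gamma(\mu)=\limsup_{T\to\infty}\frac{-\log\mathrm{Reg}_\mu(T)}T.$$
They are unchanged if the regret is replaced by $\mathbb P_\mu[J\ne1]$. Uniform sampling has rate $b_1^2/(4K)$.

## 2 Bayes Optimal Algorithm and Value Function

### 2.1 Posterior and value function

As in Komiyama (2022), the prior is flat. A state $s=(m,n)$ lists the empirical means $m_i$ and the counts $n_i$, and $R=T-\sum_i n_i$ rounds remain. Under the posterior law $\mathbb P_s$, the unknown means are independent variables $\theta_i\sim\mathcal N(m_i,1/n_i)$, and future rewards are generated from them.

Let $s^i$ be the state after one more draw of arm $i$, and define
$$V(s,0)=\max_i m_i,\qquad Q_i(s,r)=\mathbb E_sV(s^i,r-1),\qquad V(s,r)=\max_iQ_i(s,r).$$
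Thus $V(s,r)$ is the largest *value* $\mathbb E_s\theta_J$ of a policy with $r$ draws. Komiyama's expected Bellman improvement is $Q_i(s,R)-V(s,R-1)$. We write $W(s,r)=V(s,r)-\max_i m_i$.

**Definition 1 (Bayes optimal algorithm).** An arm is *optimal* at $s$ if it maximizes $Q_i(s,R)$. A Bayes optimal algorithm draws an optimal arm in every round after the first $K$. It recommends a *leader*, that is, an arm with the largest empirical mean. Ties may be broken in any way.

### 2.2 Active arms

For $R\ge1$ and $i\ne j$, let
$$\tau_i(r)=\frac1{n_i}-\frac1{n_i+r},\qquad v_{ij}=\max_{r=0,\dots,R}\{\tau_i(r)+\tau_j(R-r)\},\qquad Z_{ij}=\frac{(m_i-m_j)_+^2}{2v_{ij}}.$$
Roughly, $e^{-Z_{ij}}$ is the best posterior chance of making arm $j$ overtake arm $i$ with the remaining draws. Put $Z=\min_{j\ne\ell}Z_{\ell j}$, where $\ell$ is a leader, and put $\Lambda=(\log T)^2$.

**Definition 2 (Active arms).** Arm $j$ is *active* if $Z_{ij}\le Z+\Lambda$ for all $i\neq j$. The set of active arms is $A$. A state is *tame* if $R\ge1$ and $Z\le T^4$.

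## 3 Main Result: The Rate of the Bayes Optimal Algorithm

**Theorem 1 (Main theorem).** *Let $K\ge3$ and*
$$\Gamma^*(\mu)=\min_{1\le k<K}\frac{b_k^2}{2^{K-k+2}}.\tag{1}$$
*The following hold for every Bayes optimal algorithm and every instance with a unique best arm.*

1. $\overline\Gamma(\mu)\le\Gamma^*(\mu)$.
2. *$\underline\Gamma(\mu)\ge c_K\Gamma^*(\mu)$, where $c_K>0$ depends only on $K$.*
3. *For each $\varepsilon>0$ there is $\gamma_0=\gamma_0(K,\varepsilon)>0$ such that $\underline\Gamma(\mu)\ge(1-\varepsilon)\Gamma^*(\mu)$ whenever $\Gamma^*(\mu)\le\gamma_0$.*

Part 3 applies as soon as one adjacent gap is small relative to the noise. The other gaps are unrestricted. For $K=2$, formula (1) gives $b_1^2/8$, the rate of the equal allocation that is known to be Bayes optimal in that case.

**Remark 1 (Exponential loss).** On every instance, the rate is at most $K/2^{K-1}$ times that of uniform sampling. As the target error tends to zero, the Bayes optimal algorithm needs at least $4/3$ times as many samples when $K=3$, and over $26{,}000$ times as many when $K=20$. Adding an arm far below all the others halves $\Gamma^*$, however poor that arm is.

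**Remark 2 (Komiyama's conjecture).** The rate is positive exactly when all means are distinct. In particular, the conjecture holds for the flat prior.

## 4 Proof of Theorem 1

All lemmas are asserted for sufficiently large $T$. The first describes a single decision.

**Lemma 2 (Optimal arms).** *At every tame state:*

- *(a) $T^{-9}e^{-Z}\le V(s,R)-V(s,R-1)\le W(s,R)\le Ke^{-Z}$.*
- *(b) If $j$ is inactive, then $V(s,R)-Q_j(s,R)\ge T^{-10}e^{-Z}$. In particular, optimal arms are active.*
- *(c) An optimal arm $i$ satisfies $n_i\le\sum_{j\in A\setminus\{i\}}(n_j+R)$.*

The next lemma constructs an inexpensive way to mislead the algorithm.

**Lemma 3 (Repeated halving).** *There is a reward law $\mathbb P'$, depending on $T$, such that $\mathbb P'[J\ne1]\to1$ and the laws of the observed history satisfy $\mathrm{KL}(\mathbb P'\|\mathbb P_\mu)\le(\Gamma^*+o(1))T$.*

To show that no cheaper way exists, we measure how unusual a run is. Let $N_i$ be the final counts and $y_i=\hat\mu_{i,N_i}$ the final means. Define
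$$\beta_i=\max_{1\le n<N_i}\frac{|\hat\mu_{i,n}-y_i|}{\sqrt{1/n-1/N_i}},\qquad \mathcal E=\sum_i\big[N_i(y_i-\mu_i)^2+\beta_i^2\big],$$
with $\beta_i=0$ if $N_i=1$. We call $\mathcal E$ the *energy*.

If the $N_i$ and the maximizing indices are replaced by fixed integers, $\mathcal E$ becomes a chi-squared variable with at most $2K$ degrees of freedom. A union bound over at most $T^{2K}$ choices gives, for fixed $\gamma>0$,
$$\mathbb P_\mu[\mathcal E\ge2\gamma T]\le e^{-\gamma T+O(\log T)}.\tag{2}$$

For the next two lemmas assume $\Gamma^*>0$, and let $\mathcal G=\{J\ne1,\ \mathcal E\le2\Gamma^*T\}$. Call a round after the first $K$ *$\eta$-wasteful* if the arm $i$ drawn in it satisfies
$$n_i\ge(1+\eta)\Big(R+\sum_{j\in A\setminus\{i\}}n_j\Big).$$
Here $R$ is counted only once, unlike in Lemma 2(c). Let $X_\eta$ be the number of such rounds.

**Lemma 4 (Waste is rare).** *Let $\eta,\delta\in(0,1/2]$. If $\Gamma^*\le\eta\delta^2/(600K^2)$, then $\mathbb P_\mu[\mathcal G,\ X_\eta>\delta T]\le e^{-\Gamma^*T}$.*

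**Lemma 5 (Energy of an error).**

- *(a) There is $c_K\in(0,1)$ such that $\mathcal E\ge2c_K\Gamma^*T$ on $\mathcal G$.*
- *(b) For each $\varepsilon\in(0,1)$ there are $\eta,\delta\in(0,1/2]$, depending only on $K$ and $\varepsilon$, such that $\mathcal E\ge2(1-\varepsilon)\Gamma^*T$ on $\mathcal G\cap\{X_\eta\le\delta T\}$.*

*Proof of Theorem 1.* The data processing inequality gives
$$\mathbb P'[J\ne1]\,\log\frac1{\mathbb P_\mu[J\ne1]}\le\mathrm{KL}(\mathbb P'\|\mathbb P_\mu)+\log2,$$
so part 1 follows from Lemma 3.

Parts 2 and 3 are trivial if $\Gamma^*=0$. Otherwise, Lemma 5(a) shows that every error has energy at least $2c_K\Gamma^*T$, and (2) gives part 2.

For part 3, take $\eta,\delta$ from Lemma 5(b) and set $\gamma_0=\eta\delta^2/(600K^2)$. Then
$$\mathbb P_\mu[J\ne1]\le\mathbb P_\mu[\mathcal E\ge2(1-\varepsilon)\Gamma^*T]+\mathbb P_\mu[\mathcal G,\ X_\eta>\delta T],$$
and we apply (2) and Lemma 4. ∎

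## 5 Proof Sketches of Lemmas 3–5

### 5.1 Why the budget is halved

Suppose the leader has two equally plausible challengers. Its samples are needed whichever challenger turns out to matter, and they also help to choose between the two. The algorithm therefore takes those samples first, until the leader has used about half of the remaining budget.

At a cost of only $e^{-o(T)}$ in probability, early rewards can make arm $K$ the first leader, then arm $K-1$, and so on. After arms $K,\dots,k+2$ have led, at most about $2^{-(K-k-1)}T$ rounds remain. Arms $k$ and $k+1$ can then be made to look tied, at a cost of $b_k^2/8$ per round in the exponent. The product is the $k$th term of (1).

### 5.2 Why nothing worse happens

Only differences between means matter. If samples were divisible, a sample of an arm holding more than half of the total could be replaced by less than one sample spread over the other observations.

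Rounding costs up to $K$ samples, so this argument cannot rule out any single wasteful round. However, the rounding cost is paid only once. We turn this fact into a supermartingale that contracts at every wasteful round.

Finally, if waste is rare, an arm can be starved only when two heavily sampled arms look nearly tied. An induction over the sorted counts adds up the energy of these apparent ties and recovers (1).

## 6 Related Work

**The Bayes optimal algorithm.** The closest work is Komiyama (2022). We borrow his ideas of underestimating good arms early, replacing real samples by mock samples, and discarding implausible arms from the value function. Frazier et al. (2008) showed that knowledge gradient is optimal for two arms. Peng et al. (2018) studied the Bellman equation and proved consistency results for its solution. Komiyama et al. (2021) determined the order $1/T$ of the Bayesian simple regret for Bernoulli arms. These works give no positive frequentist exponent for the optimal policy with three or more arms.

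**Frequentist rates.** Audibert et al. (2010) obtained exponential rates by elimination. Komiyama et al. (2022) described minimax rates using changes of measure that vary over time, a device also used in Lemma 3. The underlying information inequality is standard (Kaufmann et al., 2016). Degenne (2023) and Goldberger (2026) proved limits on instance-wise optimality. Imbens et al. (2025) showed that simple adaptive designs dominate uniform sampling when $K\ge3$.

**Ranking and selection.** Wu and Zhou (2018) proved subexponential error for several budget allocation rules. Li and Wan (2026) characterized when convergence to prescribed sampling ratios forces a zero exponent. For the optimal static ratios under known normal variances, this happens when inferior means tie. Theorem 1 does not rely on limiting ratios, since the factor $2^{-K}$ comes from the order of sampling on atypical runs.

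**Translation invariance.** Its use in adaptive normal sampling goes back at least to Robbins and Siegmund (1974) and Jennison et al. (1982). For nonadaptive designs, the comparison behind Lemma 9 below is an elementary matrix inequality. We need a sequential version.

## 7 Discussion

The frequentist rate of the Bayes optimal algorithm can be found without solving its dynamic program. The exponential loss in $K$ arises from planning ahead: the algorithm takes first the samples that it is nearly sure to need.

The result has three limitations. It concerns the flat prior and a common known variance. It is asymptotic in $T$ for fixed $K$, and the proof gives no practical bound on when the loss appears. Finally, for a fixed instance with distinct means, we do not prove that the rate exists as a limit or that it equals $\Gamma^*$ exactly. The factor $1-\varepsilon$ enters through the rounding in Lemma 4.

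**Open problem.** Determine the instances for which $\underline\Gamma(\mu)=\Gamma^*(\mu)$.

## Appendix A: General Facts and Proof of Lemma 2

Throughout the appendices, $\xi$ denotes a standard normal variable and $\phi$ its density.

### A.1 Clocks and imitation

Under $\mathbb P_s$ there are independent standard Brownian motions $B_i$ such that $\theta_i=m_i+B_i(1/n_i)$, and the mean of arm $i$ after $r$ more draws is $m_i+B_i(\tau_i(r))$. A policy thus advances $K$ *clocks*. If $Y_i$ is the last value of $B_i$ that it sees, its value is $\mathbb E[m_J+Y_J]$.

Writing policies as functions of the $B_i$ shows that $V$ is convex in $m$, and that adding a constant to all $m_i$ adds that constant to $V$.

External randomization does not increase the optimal value, and it lets a policy fill in each path by Brownian bridges. A policy that keeps every clock at least as far advanced as another policy can therefore *imitate* that policy.

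More generally, fix $a_i>0$. A policy that keeps clock $i$ at least $a_i^2$ times as far advanced can run the other policy on the Brownian motions $B_i(a_i^2\,\cdot)/a_i$. This *rescaled* policy has value
$$\mathbb E[m_J+a_JY_J],\tag{3}$$
where the expectation refers to the original policy.

### A.2 Removing inactive arms

Suppose $d=m_i-m_j\ge0$ and clocks $i$ and $j$ advance by at most $v$ in total. The difference of the two means is a martingale with conditionally normal steps. Complete its total variance to $v$ and apply Jensen's inequality. The final means $m^f$ then satisfy
$$\mathbb E(m^f_j-m^f_i)_+\le\sqrt v\,\psi(d/\sqrt v),\qquad\psi(z)=\mathbb E(\xi-z)_+,\tag{4}$$
with equality for a nonadaptive policy whose two clocks total $v$.

Standard Mills ratio bounds give $\phi(z)/(z^2+3)\le\psi(z)\le\phi(z)$ for $z\ge0$. Since $T^{-2}\le v_{ij}\le2$, comparing each arm with a leader yields
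$$W(s,R)\le Ke^{-Z}\ \text{ whenever }R\ge1,\qquad W(s,R)\ge T^{-6}e^{-Z}\ \text{ at tame states}.\tag{5}$$

For each inactive $j$, choose $i(j)$ with $Z_{i(j)j}>Z+\Lambda$. Then $m_{i(j)}>m_j$, so iterating this map leads into $A$. Hence
$$\max_jm_j^f\le\max_{j\in A}m_j^f+\sum_{j\notin A}(m^f_j-m^f_{i(j)})_+ .$$
Draws outside $A$ carry no information about $A$ and can be replaced by mock samples. By (4), any policy can therefore be *restricted* to $A$, keeping only its draws in $A$ and recommending in $A$, at a loss of at most $Ke^{-Z-\Lambda}$.

### A.3 Proof of Lemma 2

(a) Take an optimal policy with $r\le R$ draws. Since $\mathbb EY_J\ge W(s,r)$, some arm $j$ has $\mathbb E[Y_j\mathbf 1\{J=j\}]\ge W(s,r)/K$.

We have $\tau_j(r'+1)\ge(1+T^{-2})\tau_j(r')$ for $r'\le r$. One extra draw therefore permits rescaling with $a_j=\sqrt{1+T^{-2}}$. By (3),
$$V(s,r+1)-V(s,r)\ge\frac{W(s,r)}{3KT^2}.\tag{6}$$
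With $r=R-1$, this gives $W(s,R)\le(1+3KT^2)\,(V(s,R)-V(s,R-1))$. Now use (5).

(b) Restricting a policy that starts with an inactive arm $j$ saves a draw. Thus $Q_j(s,R)\le V(s,R-1)+Ke^{-Z-\Lambda}$, and (a) applies.

(c) Let a superscript $A$ denote the problem with only the arms in $A$. By (a) and restriction,
$$D:=V^A(s,R)-V^A(s,R-1)\ge T^{-10}e^{-Z}.$$
In particular, $|A|\ge2$. Let $i$ be optimal, let $M=\sum_{j\in A\setminus\{i\}}(n_j+R)$, and consider the convex function
$$f(\sigma)=\mathbb EV^A((m+\sigma\xi \mathbf e_i,n),R-1),$$
where $\mathbf e_i$ is the $i$th unit vector. By imitation, $Q_i^A(s,R)\le f(\sqrt{\tau_i(1)})$. Also $\sqrt{\tau_i(1)}\le1/n_i$.

Up to a common shift of mean zero, $\xi \mathbf e_i/M$ is the average of the vectors $-\xi \mathbf e_j/(n_j+R)$ over $j\in A\setminus\{i\}$, with weights $(n_j+R)/M$. Each of these moves can be imitated with one extra draw, because
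$$(n_j+R)^{-2}+\tau_j(r)\le\tau_j(r+1)\qquad(r\le R-1).$$
Convexity in $m$ gives $f(1/M)\le V^A(s,R)$.

If $n_i\ge M+1$, convexity of $f$ now gives $Q_i^A(s,R)\le V^A(s,R)-D/T$. But optimality of $i$ and restriction give $Q_i^A(s,R)\ge V^A(s,R)-Ke^{-Z-\Lambda}$, a contradiction. ∎

## Appendix B: Proof of Lemma 3

Fix $\varepsilon\in(0,1)$, and put $G=(\log T)^2$ and $L=\lceil\varepsilon T(2K^2)^{-K-1}\rceil$. Implicit constants in this appendix may depend on $K$, $\mu$ and $\varepsilon$.

### B.1 Drawing an arm in advance

**Lemma 6.** *Suppose $R\ge n_\ell+\varepsilon T$ and an arm $j\ne\ell$ is optimal at $s$. Let $s'$ be the state after $L$ draws of $\ell$. Then*
$$\mathbb E_s\big[V(s',R-L)-Q_j(s',R-L)\big]\le e^{2\Lambda}\Big(e^{-T/G^4}+\sum_{a,b}\mathbb P_s\big[\min(\theta_a,\theta_b)\ge\theta_\ell-3/G\big]\Big),\tag{7}$$
*where $a,b$ range over distinct arms other than $\ell$.*

*Proof.* Run an optimal policy $\pi$ that starts with $j$. Call an arm *large* when its count is at least $L$. A *collision* consists of distinct arms $a,b\ne\ell$ such that $b$ is active and one of the following holds:

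- (i) $a$ is active, and $a$ and $b$ are both large;
- (ii) at this or an earlier state of the run, $a$ was active while $a$ and $\ell$ were both large.

Stop at the first state $\sigma$ that has no remaining rounds, or has $Z>T/G^4$, or has a collision.

We claim that before stopping, $\pi$ makes at most $R-L$ draws outside $\ell$. Suppose otherwise, and consider the run through its $(R-L+1)$th such draw. There are two cases, according to the initial count $n_\ell$.

*Case $n_\ell\ge L$.* Once an arm $a\ne\ell$ is drawn while large, (ii) allows only $a$ and $\ell$ to be active. So there is at most one such arm, and each remaining arm other than $\ell$ gets fewer than $L$ draws. If $a$ has been drawn $r$ times in the run and is drawn again while large, Lemma 2(c) gives $r\le n_\ell+R-r$. The number of draws outside $\ell$ is therefore at most
$$(n_\ell+R)/2+1+KL\le R-L,$$
a contradiction.

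*Case $n_\ell<L$.* At the end of the segment, arm $\ell$ has count below $2L$ and fewer than $L$ rounds remain. By the pigeonhole principle there is $H=2L(2K^2)^u$, with $0\le u<K$, such that no count lies in $(H,2K^2H]$. Call the arms above this interval heavy and the others light.

Since $(K+1)H<\varepsilon T\le R$, some heavy arm was drawn in the segment. At the last such draw, each light count plus the remaining budget was at most $KH$. Lemma 2(c) then requires a second active heavy arm. This is a collision of type (i), again a contradiction.

By the claim, one can draw $\ell$ in advance $L$ times, then draw $j$, follow $\pi$ using the stored rewards, and recommend a leader of $\sigma$. This policy has value $V(s,R)-\mathbb EW(\sigma)$, where $W(\sigma)$ uses the budget left at $\sigma$. Its value is also at most $\mathbb EQ_j(s',R-L)$. Since $\mathbb EV(s',R-L)\le V(s,R)$, the left side of (7) is at most $\mathbb EW(\sigma)$.

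By (5), the first two reasons for stopping contribute at most $Ke^{-T/G^4}$. At a collision with $Z\le T/G^4$, the activity of $b$ gives
$$W(\sigma)\le Ke^{\Lambda}e^{-Z_{\ell b}}\le KTe^{\Lambda}\,\mathbb P_\sigma[\theta_b\ge\theta_\ell].$$
The activity of $a$ gives $m_a\ge m_b-1/G$ in case (i). In case (ii), it gives $m_a\ge m_\ell-1/G$ at the state mentioned there.

Except with probability $2KTe^{-L/(2G^2)}\le e^{-T/G^4}$, every empirical mean with count at least $L$ is within $1/G$ of its $\theta_i$. Outside this exception, a collision together with $\theta_b\ge\theta_\ell$ implies $\theta_a\ge\theta_\ell-3/G$. Taking expectations proves (7). ∎

### B.2 The modified rewards

Let $k$ be the largest index attaining the minimum in (1), so that $b_i>0$ for all $i>k$. Define:

- $\nu_{k+1}=(\mu_k+\mu_{k+1})/2$, $\ \nu_k=\nu_{k+1}-G^{-5}$, and $\nu_i=\mu_i$ for $i\ge k+2$;
- $G_i=(3/2)^{K-1-i}G$ and $\rho_i=G^{-5\cdot2^i}$, so that $\rho_{i+1}=\rho_i^2$;
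- $h_i=\infty$ for $i<k$, $\ h_i=\lfloor\rho_iT\rfloor$ for $k\le i<K$, and $h_K=0$.

Under $\mathbb P'$ the rewards are independent. The $n$th reward of arm $i$ is $\mathcal N(-G_i,1)$ for $n\le h_i$ and $\mathcal N(\nu_i,1)$ afterwards. Arm $i$ is *hidden* while $n_i\le h_i$.

We work on the event $\mathcal T$ that every $\hat\mu_{i,n}$ with $n\le T$ is within $\sqrt{G/n}$ of its expectation. Its complement has probability at most $2KTe^{-G/2}$. On $\mathcal T$, all states with $R\ge1$ are tame, and a leader has mean $O(\sqrt G)$.

**Lemma 7.** *On $\mathcal T$, a hidden arm $i\le K-2$ is drawn only when $n_i<n_a$ for all $a>i$, apart from its initial draw.*

*Proof.* Suppose $n_a\le n_i$ with $a>i$, and let $\ell$ be a leader. Choose $c>i$ with $c\ne\ell$ and $a\in\{c,\ell\}$. Then
$$v_{\ell i}\le\tau_\ell(R)+\tau_a(R)\le2v_{\ell c},\qquad m_\ell-m_i\ge(3/2-o(1))(m_\ell-m_c).$$
Hence $Z_{\ell i}\ge(9/8-o(1))Z$. Since also $Z_{\ell i}\ge G^2/4\gg\Lambda$, arm $i$ is inactive. ∎

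### B.3 The leader takes half of the budget

**Lemma 8.** *Let $k+2\le\ell\le K$ and $j=\ell-1$. On $\mathcal T$, if arm $j$ is drawn at a state with $n_j=h_j$, then $R<n_\ell+\varepsilon T$.*

*Proof.* Suppose $R\ge n_\ell+\varepsilon T$. We will contradict (7). Put $p=\ell-2$ and $\rho=\rho_j$.

**Step 1: the state.** By Lemma 7, all arms $i\le p$ are hidden and have $n_i\le\min(n_j,n_\ell)$. If $\ell<K$, the same lemma gives $n_a>h_j$ for all $a\ge\ell$, and so $m_a=\nu_a+O(\rho G)$ for these arms. Thus $\ell$ is the leader, as it clearly is when $\ell=K$.

For $a\ne\ell$, put
$$d_a=m_\ell-m_a,\qquad S_a=\frac{d_a^2}{2(1/n_\ell+1/n_a)}.$$
Whenever at least $\varepsilon T/2$ rounds remain, splitting them evenly shows that
$$v_{ab}=1/n_a+1/n_b-O(1/T).\tag{8}$$
Since $j$ is active,
$$Z=(1+o(1))S_j\asymp G^2\min(n_\ell,h_j).$$
In particular, $\Lambda\ll Z\ll T/G^4$.

Moreover, $S_a\ge(1-o(1))Z$ for every $a\ne\ell$. This follows from (8) if $\min(n_\ell,n_a)\le T/G$, and otherwise $S_a\gtrsim T/G$. Taking $a=p$ gives $n_p\asymp\min(n_\ell,h_j)$.

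**Step 2: comparing $S_p$ and $S_j$.** If $n_\ell\le\sqrt T$, then $\ell=K$ and $n_p\le n_\ell=o(n_j)$. In this case
$$S_p\le(9/8+o(1))S_j.\tag{9}$$

If $n_\ell>\sqrt T$, we claim that
$$S_p\le(1+O(\rho))S_j.\tag{10}$$
Consider the last round in which $p$ was drawn. By Lemma 7, all arms $a>p$ then had counts at least the present $n_p$. This count is $\gtrsim\sqrt T$, and it is $\gtrsim h_j$ if $\ell<K$. So $\ell$ was already the leader, and $d_p,d_j$ were within $O(\rho G)$ of their present values. The activity of $p$ and (8) give (10) at that time.

The draw itself changes $n_p$ by a factor $1+O(T^{-1/2})$. Since $n_p\le n_j$, later draws of $j$ or $\ell$ cannot increase the ratio $(1/n_j+1/n_\ell)/(1/n_p+1/n_\ell)$. This proves (10).

**Step 3: the right side of (7).** The variables $\theta_a-\theta_\ell$ and $\theta_b-\theta_\ell$ have correlation
$$r_{ab}=\sqrt{\frac{n_an_b}{(n_a+n_\ell)(n_b+n_\ell)}}.$$
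A normal tail bound for their standardized sum bounds the $(a,b)$ probability in (7) by $\exp(-(2-o(1))Z/(1+r_{ab}))$.

If $\min(n_a,n_b)\le n_\ell$, then $r_{ab}\le1/\sqrt2$ and this bound is at most $e^{-1.17Z}$. That covers every pair containing a hidden arm, and hence all pairs when $\ell=K$.

For the remaining pairs, say $\ell<a<b$, the ratio $d_b/d_a$ exceeds one by a constant. Take a large constant $C$. If $\min(n_a,n_b)\le Cn_\ell$, then $r_{ab}$ is bounded away from one. Otherwise $S_b\ge(1+c)S_a$ for a constant $c>0$, and we use the tail bound for $b$ alone.

Together with (9) and (10), these bounds show that the right side of (7) is at most $e^{-(1+c')S_p}$ for a constant $c'>0$.

**Step 4: the left side of (7).** The $L$ draws lower $m_\ell$ by $x\sim\mathcal N(0,\tau)$, where $1/\tau=n_\ell+n_\ell^2/L$. Put
$$x_0=\frac{d_pn_p}{n_p+n_\ell}\le\frac{d_p}2=\Big(\frac34+o(1)\Big)d_j,\qquad w=\rho^{2/3}G,$$
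and consider $x\in[x_0-2w,\,x_0-w]$.

Arm $\ell$ remains the leader for these $x$. This is clear for $\ell=K$. For $\ell<K$, we have $G^2h_j\lesssim Z\le Z_{\ell,\ell+1}\lesssim n_\ell$, so $x_0=O(1/G)$.

By (8), the exponents at $s'$ satisfy
$$Z'_{\ell a}=(1+O(\rho))\,n_a(d_a-x)^2/2\qquad(a=p,j).$$
Minimizing the two quadratics shows that
$$n_p(d_p-x_0)^2+n_\ell x_0^2=2S_p,\qquad n_j(d_j-x_0)^2+n_\ell x_0^2\ge2S_j.$$
Also $n_p(d_p-x_0)^2\ge S_p$, because $n_p\le n_\ell$. It follows that
$$n_j(d_j-x_0)^2\ge(1-O(\rho))\,n_p(d_p-x_0)^2.$$
This uses (10) if $n_\ell>\sqrt T$, and $n_j\gg n_p$ otherwise.

Moving from $x_0$ to $x$ multiplies $(d_j-x)/(d_p-x)$ by $1+\Omega(\rho^{2/3})$. Thus $Z'_{\ell j}-Z'_{\ell p}\gtrsim\rho^{2/3}G^2h_j\gg\Lambda$, and $j$ is inactive at $s'$. By Lemma 2(b), the integrand in (7) is at least $T^{-10}e^{-Z'_{\ell p}}$.

Finally, $x_0^2n_\ell^2/L\le d_p^2n_p^2/L=o(S_p)$ and $w^2/\tau=O(\rho^{4/3}G^2n_\ell)=o(S_p)$. Hence
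$$\frac{x^2}{2\tau}+Z'_{\ell p}\le(1+o(1))S_p.$$
Integrating over the interval shows that the left side of (7) is at least $e^{-(1+o(1))S_p}$. This contradicts Step 3. ∎

### B.4 Completing the proof

*An error occurs on $\mathcal T$.* If arm 1 is hidden at the end, its mean is below that of arm $K$. Otherwise $k=1$, and Lemma 7 gives $N_2>h_1$. Then $y_2\ge\nu_2-O(G^{-9})$ and $y_1\le\nu_1+o(G^{-9})$, so $y_1<y_2$.

*Hidden rewards cost $o(T)$.* Suppose an arm $i<k$ is drawn with $n_i\ge T/G^3$ and $R\ge T/G^3$. By Lemma 7, every arm $a\ge k$ then has $n_a>T/G^3$ and $m_a=\nu_a+O(G^{-16})$. So $k+1$ leads, and
$$Z\le Z_{k+1,k}=O(T/G^7),\qquad Z_{k+1,i}\gtrsim T/G.$$
Thus $i$ is inactive, a contradiction. In total, only $O(T/G^3)$ observed rewards have a mean $-G_i$, and each contributes $O(G^2)$ to the divergence.

*The remaining cost.* Other rewards contribute only for arms $k$ and $k+1$, at $b_k^2/8+o(1)$ each. We claim that there are at most $(2^{-(K-k-1)}+\varepsilon+o(1))T$ of them.

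This is trivial for $k=K-1$. Otherwise, Lemma 7 shows that arms leave hiding in the order $K-1,K-2,\dots$, and we may assume that arm $k+1$ does so. Let $R_\ell$ be the remaining budget at the draw that takes arm $\ell-1$ out of hiding, and put $R_{K+1}=T$. At that draw, $n_\ell\le h_\ell+R_{\ell+1}-R_\ell$. Lemma 8 therefore gives
$$R_\ell\le\tfrac12R_{\ell+1}+\tfrac12\varepsilon T+o(T)\qquad(k+2\le\ell\le K).$$
Iterating bounds $R_{k+2}$ and proves the claim.

The complement of $\mathcal T$ contributes $o(1)$ to the expected sum of these costs. By the chain rule for divergence,
$$\mathrm{KL}(\mathbb P'\|\mathbb P_\mu)\le(\Gamma^*+\varepsilon b_k^2/8+o(1))T.$$
Since $\mathbb P'$ does not depend on $\varepsilon$, Lemma 3 follows. ∎

## Appendix C: Proof of Lemma 4

### C.1 Divisible samples

A *divisible* policy makes finitely many observations $\theta_i+\mathcal N(0,1/p)$, choosing the arm $i$ and the precision $p>0$ adaptively. Let $\tilde V(s,r)$ be the supremum of the values of such policies with total precision at most $r$.

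Section A.1 applies with real arguments of $\tau_i$. Rounding each arm's cumulative precision up to an integer gives, by imitation,
$$\tilde V(s,R-K)\le V(s,R)\le\tilde V(s,R)\qquad(R\ge K).\tag{11}$$
Also $\mathbb E_s\tilde V(s^i,r-1)\le\tilde V(s,r)$, since the left side is the supremum over policies that begin with a unit draw of $i$. The next lemma improves this when arm $i$ is heavily sampled.

**Lemma 9 (A cheaper substitute).** *In a problem with at least two arms, let $r>1$ and $M=r+\sum_{j\ne i}n_j\le n_i$. Put $\omega=(M/n_i)^2$. Then*
$$\mathbb E_s\tilde V(s^i,r-1)\le\tilde V(s,r-1+\omega).$$

*Proof.* Put $n_-=\sum_{j\ne i}n_j$, $n_+=n_-+n_i$ and $c=n_-/n_i$. Write
$$\theta_j=m_j+u_j+z,\qquad z=\frac1{n_+}\sum_jn_j(\theta_j-m_j).$$
Then $z\sim\mathcal N(0,1/n_+)$ is independent of $u$, and $\sum_jn_ju_j=0$. The value of any policy is $\mathbb E[m_J+u_J]$. We subtract the known $m_j$ from all observations.

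A policy on the left first observes $u_i+z+\xi$. When it later spends the precision interval $[t,t+p]\subseteq[0,r-1]$ on arm $j$, it observes $pu_j$ plus the increment of $zt+B(t)$, where $B$ is an independent Brownian motion. Its noise is thus the Gaussian pair
$$\big(z+\xi,\ (zt+B(t))_t\big).\tag{12}$$

The substitute first spends total precision $p_0=\omega n_-/M$ on the arms $j\ne i$, in proportion to $n_j$. Their precision-weighted average, multiplied by $-c$, has the form $u_i-cz+c\xi/\sqrt{p_0}$. Afterwards the substitute uses $\lambda=1+\omega/M$ times each requested precision. Its total precision is at most $r-1+\omega$, and its noise is
$$\big(-cz+c\xi/\sqrt{p_0},\ (zt+B(t)/\sqrt\lambda)_t\big).\tag{13}$$

Test both pairs against a number $a$ and a square-integrable function $f$, integrating $f$ against the second component. With $F=\int_0^{r-1}f$, the variance for (12) minus that for (13) is
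$$\frac{(a+F)^2-(F-ca)^2}{n_+}+\Big(1-\frac{c^2}{p_0}\Big)a^2+\Big(1-\frac1\lambda\Big)\int f^2.$$
The first term is at least $2aF/n_i$, because $c\le1$. The second equals $ra^2/M$. The third is at least
$$\frac{\omega F^2}{(M+\omega)(r-1)}\ge\frac{\omega F^2}{Mr}=\frac{MF^2}{rn_i^2}.$$
These three lower bounds sum to a perfect square.

Hence adding an independent centered Gaussian pair to (13) gives the law of (12). The substitute generates this pair in advance and runs the original policy on the corrected observations. All the noise is independent of $u$, so the joint law of $(u,J)$ is preserved. ∎

**Lemma 10 (Extra budget keeps its value).** *Let $q_0=9K^2$. For $r\ge q_0$,*
$$\tilde V(s,r)-\tilde V(s,r-K)\le\tilde V(s,r+q_0)-\tilde V(s,r).$$

*Proof.* Take any policy, padded so that its allocations $r_j$ sum to $r$. Put $h=3K^2/(2r)\le1/6$, and rescale the policy with $a_j=1\pm hn_j/(n_j+r)$, using the same sign for every arm. By (3), the two rescaled values average to the original value.

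The precision $r_j'$ needed on arm $j$ solves $\tau_j(r_j')=a_j^2\tau_j(r_j)$. Thus
$$r_j'-r_j=\frac{(a_j^2-1)\,r_j(n_j+r_j)/n_j}{1-(a_j^2-1)r_j/n_j}.$$
The denominator lies in $[1/2,3/2]$. With the plus sign, the total increase is at most $6hr=q_0$. With the minus sign, the total saving is at least
$$\frac{2h}{3r}\sum_jr_j^2\ge\frac{2hr}{3K}=K.$$
Therefore $2\tilde V(s,r)\le\tilde V(s,r+q_0)+\tilde V(s,r-K)$. ∎

### C.2 A supermartingale

For states with $R\ge q_0$, define
$$U(q)=\tilde V(s,R+q)-V(s,R),\qquad\Psi(s)=\int_{-K}^{2q_0}e^{-q/(2q_0)}U(q)\,dq.$$
The function $U$ is nondecreasing and at most $K$, so $\Psi$ is bounded above by a constant depending on $K$.

By (11), $U\le0$ to the left of $-K$ and $U\ge0$ to the right of $0$. By Lemma 10 and (11), $U(-K)\ge-U(q_0)$. It follows that
$$\Psi(s)\ge(q_0/e-2K)\,U(q_0)\ge U(q_0)\ge0.$$
At tame states, (5) and (6) with $r=R$ strengthen this to
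$$\Psi(s)\ge T^{-9}e^{-Z}.\tag{14}$$

Let the algorithm draw arm $i$, and let $U'$ be the function $U$ at the next state. Optimality gives $\mathbb E_sV(s^i,R-1)=V(s,R)$. Hence $\mathbb E_sU'(q)\le U(q)$, and $\mathbb E_s\Psi(s^i)\le\Psi(s)$.

Now suppose that the round is $\eta$-wasteful, $R\ge\delta T/4$ and $Z\le T$. The quantity $v_{ab}$ is concave in the integer budget. So a divisible policy with budget at most $R+2q_0$ advances clocks $a,b$ by at most $(1+O(1/T))v_{ab}$ in total. As in Section A.2, restricting it to $A$ loses $O(e^{-Z-\Lambda})$. By (14), this loss is $o(\Psi(s))$.

Apply Lemma 9 to the arms in $A$ with $r=R+q$. There $\omega\le(1+\eta)^{-2}+o(1)\le1-\eta$, so
$$\mathbb E_sU'(q)\le U(q-\eta)+o(\Psi(s))\qquad(-K\le q\le2q_0).$$
Integrate and shift the variable by $\eta$. The shift adds a nonpositive piece at the left end and removes a nonnegative piece at the right end. Thus
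$$\mathbb E_s\Psi(s^i)\le\big(e^{-\eta/(2q_0)}+o(1)\big)\Psi(s)\le e^{-\eta/(3q_0)}\Psi(s).$$

Let $t_1=T-\lceil\delta T/4\rceil$, and let $s_t$ be the state after round $t$. Let $X'_t$ count the wasteful rounds up to $t$ that start from states with $Z\le T$. We have shown that
$$\Psi(s_t)\,e^{\eta X'_t/(3q_0)},\qquad K\le t\le t_1,$$
is a nonnegative supermartingale under $\mathbb P_{s_K}$.

### C.3 Returning to the true instance

By Cauchy–Schwarz,
$$n(\hat\mu_{i,n}-\mu_i)^2\le N_i(y_i-\mu_i)^2+\beta_i^2\qquad(n\le N_i).\tag{15}$$

Consider any state with $R\ge1$ in a run in $\mathcal G$, with leader $\ell$. If $\ell\ne1$, compare it with $j=1$ using (15) and $\mu_\ell<\mu_1$. If $\ell=1$, compare it with $j=J$ using $y_1\le y_J$ and the definition of $\beta$. In both cases,
$$(m_\ell-m_j)^2\le2\mathcal E/n,\qquad v_{\ell j}\ge R/(nT),\qquad\text{where }n=\min(n_\ell,n_j).$$
Therefore
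$$Z\le2\Gamma^*T^2/R\quad\text{on }\mathcal G.\tag{16}$$
This bound does not need $\Gamma^*$ to be small, and it shows that all these states are tame.

Under the hypothesis of Lemma 4, (16) gives $Z\le8\Gamma^*T/\delta\le T$ up to round $t_1$. So $\mathcal G\cap\{X_\eta>\delta T\}$ is contained in
$$\mathcal H=\Big\{X'_{t_1}\ge\delta T/2,\quad Z(s_{t_1})\le8\Gamma^*T/\delta,\quad\sum_i(\hat\mu_{i,1}-\mu_i)^2\le2\Gamma^*T\Big\}.$$
Markov's inequality and (14) give
$$\mathbb P_{s_K}[\mathcal H]\le T^{10}\exp\Big(\frac{8\Gamma^*T}\delta-\frac{\eta\delta T}{54K^2}\Big).$$

Condition on the first $K$ rewards. By Bayes' formula, the likelihood ratio of $\mathbb P_\mu$ to $\mathbb P_{s_K}$ up to round $t_1$ is the ratio of the posterior densities at $\mu$ after rounds $t_1$ and $K$. On $\mathcal H$, this ratio is at most $T^{K/2}e^{\Gamma^*T}$. Since $(2+8/\delta)\Gamma^*\le\eta\delta/(60K^2)$, we conclude that $\mathbb P_\mu[\mathcal H]\le e^{-\Gamma^*T}$. ∎

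## Appendix D: Proof of Lemma 5

Fix a run in $\mathcal G$. By (16), Lemma 2 applies in every round after the first $K$.

Divide all counts and budgets by $T$, and all means by $\sqrt{2\Gamma^*}$. In these units,
$$\mathcal E\le1,\qquad b_k^2\ge2/\alpha_k,\qquad\text{where }\alpha_k=2^{k-K}.$$

Let $a_1\le\dots\le a_K$ be the sorted final counts. Fix a small constant $a_0>0$, put $\Phi_q=a_0+a_1+\dots+a_q$, and take $\eta=a_0/2$ and $\delta\le a_0/8$.

In this appendix, $o(1)$ denotes an error that vanishes, uniformly over runs, as $T\to\infty$ and then $\delta\to0$. The second limit is uniform in $\mu$.

### D.1 Splitting the energy

For $1\le k<K$, let
$$e_k=N_k(\mu_k-y_k)_+^2+\sum_{j>k}N_j\big(\min(y_j,\mu_k)-\mu_{k+1}\big)_+^2.$$
This splits each upward deviation among the gaps that it crosses. Hence $\sum_ke_k+\sum_i\beta_i^2\le\mathcal E$.

For $j>k$, Cauchy–Schwarz gives
$$b_k\le(y_k-y_j)_++\sqrt{e_k(1/N_k+1/N_j)}.\tag{17}$$
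Since $y_J\ge y_1$, the case $k=1$, $j=J$ yields
$$e_1\ge\frac{2/\alpha_1}{1/a_1+1/a_2}\ge\frac{a_1}{\alpha_1}.\tag{18}$$

### D.2 An unbalanced allocation requires a near tie

Call $q\in\{1,\dots,K-1\}$ a *cut* if $a_{q+1}>\Phi_q$. The $q$ least sampled arms are then *light*, and the others are *heavy*. A *witness* for the cut is a state at which two heavy arms are active and the heavy arms have at most $2\delta$ draws still to come in total.

A witness exists in each of two situations.

- **If $a_{q+1}>2K\Phi_q$,** take the last round in which a heavy arm is drawn. Every light $j$ has $n_j+R\le\Phi_q$ there, so Lemma 2(c) requires a second active heavy arm.
- **If at most a fraction $\delta$ of the rounds are $\eta$-wasteful,** take the last nonwasteful round in which a heavy arm is drawn. Without a second active heavy arm, we would have $\Phi_q-2\delta<(1+\eta)(\Phi_q-a_0+2\delta)$. This is false, since $\Phi_q<1$ and $4\delta+\eta\le a_0$.

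Fix a cut with a witness, so that $q\le K-2$. Put
$$\Phi=\Phi_q,\qquad x=a_{q+1},\qquad x'=\min(a_{q+2},\,x+\Phi),\qquad M=\Phi+x+x'.$$
Let $\bar v(r)$ be the largest total clock advance that a real budget $r$ can produce on two arms with counts $x$ and $x'$. Explicitly,
$$\bar v(r)=\int_0^r\frac{du}{\lambda(u)^2},\qquad\lambda(u)=\min\Big(x+u,\ \frac{x+x'+u}2\Big).$$
In particular, $\bar v(\Phi)=1/x+1/x'-4/M$. Let $k\le q+1$ be the smallest index of a heavy arm.

**Lemma 11.** *There is a heavy arm $j>k$ such that, at the witness, every light arm $i$ satisfies*
$$y_k-y_j\le(1+o(1))\,(y_k-m_i)_+\sqrt{\bar v(R)/\tau_i(R)}+o(1).\tag{19}$$

*Proof.* At the witness, each heavy arm $h$ has $m_h=y_h+o(1)$, because $\beta_h\le1$. It also has $n_h\ge n_i+R$ for every light $i$, so $v_{hi}=\tau_i(R)$.

Any two heavy arms have $v_{hh'}\le(1+o(1))\bar v(R)$. Since $n_i+R\le\Phi<x$,
$$\bar v(R)/\tau_i(R)\le n_i(n_i+R)/x^2\le n_i/x\le1.\tag{20}$$

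If some heavy $j\ne k$ has $m_j\ge m_k$, take that $j$. Otherwise take an active heavy $j\ne k$. If $k$ is a leader, then $Z_{kj}\le Z_{ki}+\Lambda$ in the original units, which gives (19).

The remaining case is a light leader $\ell$. Work in the original units and put $d=m_k-m_j>0$. Since $v_{\ell j}=v_{\ell k}\le1$, we have $Z_{\ell j}\ge Z+d\sqrt{2Z}$. The activity of $j$ therefore gives both
$$d\sqrt{2Z}\le\Lambda\qquad\text{and}\qquad d^2\le2v_{kj}(Z+\Lambda)=O((Z+\Lambda)/T).$$
Use the first bound if $Z>\sqrt T$ and the second otherwise. In either case $d\to0$. ∎

When $k=1$, there is a heavy $j>1$ with
$$y_1-y_j\le\beta_J\sqrt{\bar v(\Phi)}+o(1).\tag{21}$$
Indeed, if $J$ is heavy, take $j=J$. Otherwise apply (19) with $i=J$, using $y_1-m_J\le y_J-m_J\le\beta_J\sqrt{\tau_J(R)}$.

### D.3 Proof of part (a)

Take $a_0=(2K+1)^{-K}$. If $a_{q+1}\le2K\Phi_q$ for all $1\le q<K$, then $1\le(2K+1)^{K-1}\Phi_1$. Hence $a_1\ge a_0$, and (18) gives $\mathcal E\ge a_0$.

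Otherwise there is a cut with a witness, however small $\delta$ is. If $k\ge2$, arm 1 is light, and (15) gives $y_k-m_1\le2\sqrt{\mathcal E/n_1}$. By (19) and (20),
$$y_k-y_j\le2\sqrt{\mathcal E/x}+o(1).$$
If $k=1$, the same bound follows from (21). Now (17) gives $2\le b_k\le4\sqrt{\mathcal E/a_0}+o(1)$.

Thus part (a) holds with $c_K=a_0/5$. ∎

### D.4 Proof of part (b)

Now every cut has a witness. Define
$$\kappa_q=\frac{\Phi_q}{\alpha_q},\qquad E_q=\frac{2a_0}{\alpha_1}+\sum_i\beta_i^2+\sum_{l\le q}e_l.$$
Note that $q$ is a cut exactly when $\kappa_{q+1}>\kappa_q$. We prove by induction that
$$E_q\ge\min(\kappa_q,\kappa_{q+1})-o(1)\qquad(1\le q<K).\tag{22}$$

This suffices. The index $K-1$ is not a cut, because a witness needs two heavy arms. Thus $E_{K-1}\ge\kappa_K-o(1)\ge1-o(1)$, and $\mathcal E\ge1-2^Ka_0-o(1)$. We then choose $a_0$ and $\delta$ small, in that order.

The case $q=1$ of (22) follows from (18). Since $a\mapsto(1/a+1/a_2)^{-1}$ is 1-Lipschitz, (18) also gives
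$$E_1\ge\frac{2/\alpha_1}{1/\Phi_1+1/a_2}.\tag{23}$$

Assume (22) for some $q\le K-2$. If $q$ is not a cut, then $E_{q+1}\ge E_q\ge\kappa_{q+1}-o(1)$, as required.

Suppose $q$ is a cut. Then $E_q\ge\kappa_q-o(1)$, and our target is
$$\kappa:=\min(\kappa_{q+1},\kappa_{q+2})=M/\alpha_{q+2}.$$
We may assume $E_{q+1}<\kappa$.

**Step 1: the counts.** Define $w$ by $M(1/x+1/x')=4+2w$, so that $\bar v(\Phi)=2w/M$.

The point $(\Phi,x,x')/M$ lies in the triangle with vertices $(0,\frac12,\frac12)$, $(\frac14,\frac14,\frac12)$ and $(\frac13,\frac13,\frac13)$. By convexity, $w\le1$. Clearly $w\ge0$. Moreover,
$$x\ge\frac M{2+2w},\qquad\Phi\ge\frac{wM}{2+2w}.\tag{24}$$
The first inequality holds because $x'\le M/2$. The second holds because, for fixed $\Phi$ and $M$, the sum $1/x+1/x'$ is at most its value at $x'=M/2$.

**Step 2: the near tie.** Let $D_i^2=N_i(\mu_i-y_i)_+^2+\beta_i^2$. Then $\mu_i-m_i\le D_i/\sqrt{n_i}$ at every state, and $\sum_{i\le q}D_i^2\le E_q$.

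Put $\zeta=\beta_J$ if $k=1$, and $\zeta=\min_{i<k}D_i$ otherwise. We claim that some heavy $j>k$ satisfies
$$y_k-y_j\le\zeta\sqrt{\bar v(\Phi)}+o(1).\tag{25}$$
For $k=1$ this is (21).

For $k\ge2$, fix $i<k$, which is a light arm, and put
$$u=\sqrt x\,\big(\min(y_k,\mu_{k-1})-\mu_k\big)_+.$$
Then $u^2+D_i^2\le E_q<\kappa$. On the other hand, $xb_{k-1}^2\ge(M/4)(2/\alpha_q)=2\kappa$. Hence $y_k<\mu_{k-1}$, and
$$\sqrt x\,(\mu_i-y_k)\ge\sqrt{2\kappa}-u\ge D_i.$$
With $t=\sqrt{n_i/x}\le1$, it follows that $y_k-m_i\le(1-t)D_i/\sqrt{n_i}$.

The function $\lambda$ is 1-Lipschitz and at least $x$, and $\bar v(r)/r=\int_0^1\lambda(zr)^{-2}dz$. Therefore
$$\frac{\bar v(R)}{\tau_i(R)}=n_i(n_i+R)\frac{\bar v(R)}R\le n_i(1+t^2)^2\,\bar v(n_i+R)\le n_i(1+t^2)^2\,\bar v(\Phi).$$
Since $(1-t)(1+t^2)\le1$, inequality (19) proves (25).

**Step 3: adding the energies.** We have $b_k^2\ge2^{q+3-k}\kappa/M$. Substituting (25) into (17) gives
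$$\sqrt{2^{q+2-k}\kappa}\le\sqrt{(2+w)e_k}+\sqrt w\,\zeta+o(1).\tag{26}$$
By Cauchy–Schwarz,
$$e_k+\zeta^2\ge\frac{2^{q+1-k}\kappa}{1+w}-o(1).$$
There are three cases.

- **$k\le q$.** Since $w\le1$, we get $E_{q+1}\ge e_k+\zeta^2\ge\kappa-o(1)$.

- **$k=q+1\ge3$.** Here $\zeta^2\le(D_1^2+D_2^2)/2\le E_q/2$. By (24), $\kappa_q=4\Phi\kappa/M\ge2w\kappa/(1+w)$. Hence
$$E_{q+1}\ge e_k+\zeta^2+\tfrac12E_q\ge\frac\kappa{1+w}+\frac{w\kappa}{1+w}-o(1)=\kappa-o(1).$$

- **$k=2$ and $q=1$.** Here $\zeta^2\le E_1$, and (23) and (24) give $E_1\ge4w\kappa/(1+w)^2$. Weighted Cauchy–Schwarz in (26) gives
$$e_2+\frac{1-w}2\zeta^2\ge\frac{2(1-w)\kappa}{(2-w)(1+w)}-o(1)\ge\frac{1-w}{1+w}\kappa-o(1).$$
Adding $\frac{1+w}2E_1\ge\frac{2w}{1+w}\kappa$ yields $E_2\ge\kappa-o(1)$.

This completes the induction and proves Lemma 5. ∎
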